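\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\Alg}{\textsc{Alg}}
\newcommand{\Opt}{\textsc{Opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\guess}{\(\eps\)-\textsc{Guess}}

\title{Real Time Busy Time Minimization on Fixed Intervals:\\ How much advance notice does a randomized scheduler need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study real time scheduling under Mottu's \(t\)-advance-notice condition, which requires a job of length \(p\) to be announced at least \(tp\) time units before its release. Each job occupies a fixed time interval and must be given one of several subsets of \(m\) machines. Jobs may share machines, and the goal is to minimize the weighted time for which machines are busy. Neither the algorithm nor the offline optimum may interrupt or move a job. This problem contains set cover, Steiner forest and facility location with temporary requests. Without notice, its competitive ratio is \(m^{\Omega(1)}\).

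We show that for every \(t\ge m^{-1/5}\), the optimal competitive ratio of randomized algorithms against an oblivious adversary is
\[
\Theta\left(1+\frac{\log m}{\log(1+t)}\right).
\]
Constant notice therefore gives an exponential improvement, and notice \(m^{\Omega(1)}\) is necessary and sufficient for a constant ratio. With notice \((m/\eps)^{O(1/\eps)}\) the ratio is \(2+\eps\). These bounds do not depend on the number of jobs, their lengths or the machine costs. Our algorithms do not run in polynomial time.

We also show that no amount of notice brings the randomized ratio below \(2-1/m\), or the deterministic ratio below \(m/8\).
\end{abstract}

\section{Introduction}

\subsection{Our model}

There are \(m\ge2\) machines, indexed by \([m]\). Machine \(e\) costs \(c_e>0\) for each unit of time in which it is busy, and we write \(c(G)=\sum_{e\in G}c_e\). The input is a finite sequence of jobs \(J_i=(a_i,r_i,p_i,\mathcal O_i)\). Job \(J_i\) becomes known at its announcement time \(a_i\ge0\) and runs during \([r_i,r_i+p_i)\), where \(r_i\ge a_i\) and \(p_i>0\). It comes with a finite nonempty set \(\mathcal O_i\) of \emph{options}, each consisting of a set of machines and a nonnegative \emph{fee}.

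By time \(r_i\), the algorithm must choose an option for \(J_i\). It pays the fee, and the machines of that option are busy until the job ends. Any number of jobs may use a machine at once. The cost of a schedule is
\[
\text{total fees}\;+\;\sum_{e\in[m]}c_e\cdot(\text{total time for which \(e\) is busy}).
\]
The model covers several problems.
\begin{itemize}
\item If options are single machines without fees, we get busy time scheduling with \emph{restricted assignment}. This is set cover with temporary elements.
\item If machines are the links of a network and options are paths, we get Steiner tree and Steiner forest, directed or undirected, with temporary connections.
\item If machines are sites and fees are connection costs, we get facility location with temporary clients. The costs need not be metric.
\item An option with no machines is a rejection. Its fee is the weight lost by rejecting the job, and these weights may be arbitrary.
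\end{itemize}

We ask how the competitive ratio depends on the notice \(t\) when every job satisfies \(r_i-a_i\ge tp_i\). For randomized algorithms and \(t\ge m^{-1/5}\), Theorems~\ref{thm:tradeoff} and~\ref{thm:lower} show that the answer is \(\Theta(1+\log m/\log(1+t))\). The same upper bound holds for servers of bounded capacity (Corollary~\ref{cor:capacity}). With notice \((m/\eps)^{O(1/\eps)}\), a single randomized algorithm is \((2+\eps)\)-competitive for all the problems in the list (Theorem~\ref{thm:two}). No constant below \(2\) works for all \(m\) (Theorem~\ref{thm:twolower}), and randomization is necessary (Theorem~\ref{thm:det}).

\subsection{Related Works}

Advance-notice was introduced by Mottu \cite{Mottu} for throughput maximization on one machine with proportional weights. Mottu uses the notice to simulate a preemptive algorithm without starting the jobs that it would interrupt, and shows that no deterministic non-preemptive algorithm can guarantee more than a \(t/(2t+1)\) fraction of the optimum. Borodin, He and Mottu \cite{BHM} attain this fraction for \(t\le1/2\), and obtain \(1/4\) for \(C\)-benevolent weights when \(t\ge1\). Lookahead by a fixed amount of time was studied by Zheng et al.\ \cite{Zheng} for unit intervals. Koehler and Khuller \cite{KK} study it for busy time, with a lookahead proportional to the longest job. Proportional notice guarantees less, since arbitrarily many short jobs can be announced and completed while one long job runs.

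Busy time on identical machines of bounded capacity was studied by Flammini et al.\ \cite{Flammini} and by Ren and Tang \cite{RenTang}. Without notice, Azar and Vainstein \cite{AV} show that its deterministic competitive ratio is \(\Theta(\sqrt{\log\Delta})\), where \(\Delta\) is the ratio of the longest job to the shortest.

Without notice, our model also contains the usual online covering problems, since unit length jobs can be released one after another within a very short time. It therefore inherits the unbounded lower bounds for online Steiner tree \cite{IW}, facility location \cite{Fotakis} and set cover \cite{AAABN}. These bounds have nothing to do with differing job lengths, and they hold for algorithms with unlimited running time. Our results show that enough notice removes all of them, for randomized algorithms.

Our algorithm tries to learn which machines the optimum keeps busy. Gupta, Kehne and Levin \cite{GKL} use the idea of learning an optimal cover for set cover in random order. Our inputs are adversarial, and the repetition needed for learning comes from the fact that a long job spans many short periods. The learning rule in Lemma~\ref{lem:learn} combines known ideas: the product update of Cesa-Bianchi, Mansour and Stoltz \cite{CMS}, the small regret to a default action of Even-Dar et al.\ \cite{EKMW}, and the multi-scale weights of Bubeck et al.\ \cite{BDHN}. We also use nested time intervals as in Meyerson \cite{Meyerson}, random shifts as in Arora \cite{Arora}, and the polynomial designs of Nisan and Wigderson \cite{NW}.

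\subsection{Preliminary}

Let \(\Opt(\mathcal J)\) be the minimum cost of a schedule for the input \(\mathcal J\). Like the algorithm, the optimum chooses one option for the whole duration of each job. An algorithm is \emph{\(\rho\)-competitive} if
\[
\mathbb E[\Alg(\mathcal J)]\le\rho\cdot\Opt(\mathcal J)
\]
for every admissible input that is fixed before the algorithm makes its random choices. Since we minimize, ratios are at least \(1\). The algorithm knows the machine costs and the value of \(t\). We do not restrict its running time, and we note that the offline problem already contains set cover. We write \(|U|\) for the total length of a set of times \(U\).

\begin{definition}[\cite{Mottu}]
An input has \emph{\(t\)-advance-notice} if \(r_i-a_i\ge tp_i\) for each of its jobs.
\end{definition}

Upper bounds for one value of \(t\) hold for all larger values, and lower bounds hold for all smaller values. A \emph{busy period} of a machine is a maximal interval during which it is busy.

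\begin{remark}
Bounded slack is easy to allow. Suppose that \(J_i\) may run anywhere in a window \([r_i,d_i)\) with \(d_i-r_i\le\kappa p_i\). Moving all jobs of a schedule back to their release times extends each busy period \(P\) to the left by at most \((\kappa-1)|P|\). Thus Theorems~\ref{thm:tradeoff} and~\ref{thm:two} hold for such inputs with an additional factor \(\kappa\).
\end{remark}

\section{The Power of Advance-Notice for Busy Time}

We first describe the idea. Suppose that jobs came in rounds, from long to short, and that after each round we were told which machines the optimum had switched on. We could switch those machines on as well, and serve the next round as cheaply as possible while treating them as free. Our own choices would cost no more than the optimum, and copying would cost the optimum once more. This gives the ratio \(2\).

We are not told what the optimum does. However, the machines that it uses for long jobs stay fixed during many short periods. After each short period, we can compute how much any set of machines would have saved, so a learning algorithm can do almost as well as the set that the optimum chose.

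The difficulty is that the number of length scales is unbounded. Losing even a small fraction of the optimum at each scale would be too much. We arrange for the learning error at a scale to be paid for by the cost of the jobs at that scale alone, however small this cost is.

\subsection{An Algorithm for Inputs that are Visible on a Grid}

We begin with the learning rule. A player has at most \(N\) actions, and each action \(G\) has a known scale \(\sigma(G)>0\). In round \(j=1,\dots,b\), the player chooses probabilities \(x_j(G)\) with sum at most \(1\), and does nothing with the remaining probability. It then sees rewards \(\gamma_j(G)\in[-\sigma(G),\sigma(G)]\) for all actions. Its total expected reward is \(\Gamma=\sum_j\sum_Gx_j(G)\gamma_j(G)\).

\begin{lemma}\label{lem:learn}
For all \(\eta\in(0,1/2]\) and \(\beta>0\), there is a player such that \(\Gamma\ge-\beta/\eta\) and, for every action \(G\) and every \(u\in(0,1]\),
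\[
\Gamma\ \ge\ u\sum_{j=1}^b\gamma_j(G)-u\sigma(G)\left(\eta b+\frac1\eta\ln\frac{Nu\sigma(G)}{\beta}\right)-\frac\beta\eta .
\]
\end{lemma}

\begin{proof}
Start with \(y_1(G)=\beta/(N\sigma(G))\). In round \(j\), set
\[
x_j(G)=y_j(G)\exp\left(-\frac{\mu_j}{\sigma(G)}\right),\qquad
y_{j+1}(G)=x_j(G)\left(1+\frac{\eta\gamma_j(G)}{\sigma(G)}\right),
\]
where \(\mu_j\ge0\) is the least number for which \(\sum_Gx_j(G)\le1\). If \(\mu_j>0\), this sum equals \(1\). Let \(\Psi_j=\sum_G\sigma(G)y_j(G)\). Since \(\exp(z)\ge1+z\), we have
\[
\Psi_j\ge\sum_G\sigma(G)x_j(G)+\mu_j,\qquad
\Psi_{j+1}=\sum_G\sigma(G)x_j(G)+\eta\sum_Gx_j(G)\gamma_j(G).
\]
Subtract and sum over \(j\). Writing \(\mu=\sum_j\mu_j\) and using \(\Psi_1\le\beta\), we get
\begin{equation}\label{eq:potential}
\eta\Gamma\ge\Psi_{b+1}+\mu-\beta .
\end{equation}
This proves the first claim.

Now fix \(G\), and write \(\sigma=\sigma(G)\), \(y=y_{b+1}(G)\) and \(R=\sum_j\gamma_j(G)\). Taking logarithms in the update and using \(\ln(1+z)\ge z-z^2\) for \(|z|\le1/2\) gives
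\[
\mu\ge\eta R-\eta^2b\sigma-\sigma\ln\frac{y}{y_1(G)} .
\]
Since \(y\ge u\ln(y/u)\), it follows that
\[
\Psi_{b+1}+\mu\ \ge\ \sigma y+u\mu\ \ge\ u\eta R-u\eta^2b\sigma-u\sigma\ln\frac{u}{y_1(G)} .
\]
Substituting into \eqref{eq:potential} proves the second claim.
\end{proof}

Next we divide time into nested cells. Fix \(\eps\in(0,1]\) and positive integers \(M\) and \(b\) such that
\begin{equation}\label{eq:parameters}
M\ge\frac1{2\eps},\qquad b\ge\frac{64(m+\ln M)}{\eps^2}.
\end{equation}
Put \(B=Mb\), \(\eta=\eps/8\) and \(\alpha=2+6\eps\).

A \emph{grid} is given by a scale \(\theta>0\) and a shift \(s\in[0,1)\) that is a multiple of \(1/(B-1)\). For \(i\in\mathbb Z\), let \(L_i=\theta B^i\). The \emph{cells of level \(i\)} are the intervals
\[
[(k+s)L_i,\ (k+1+s)L_i),\qquad k\in\mathbb Z .
\]
Since \(sB-s\) is an integer, every cell of level \(i\) is the union of \(B\) cells of level \(i-1\), its \emph{children}. We divide each cell into \(M\) \emph{slots}, each consisting of \(b\) consecutive children.

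A job or a busy period of length \(p\) has \emph{level} \(i\) if \(\eps L_{i-1}<p\le\eps L_i\). A job \emph{belongs} to the cell of its own level that contains its release time. Thus a job that belongs to a cell \(v\), or to a descendant of \(v\), starts in \(v\) and ends at most \(\eps|v|\) after the end of \(v\).

\begin{definition}
An input is \emph{visible} on a grid if every job is announced no later than the beginning of the cell to which it belongs.
\end{definition}

For a cell \(v\) and a set \(S\subseteq[m]\), we define two costs. The first, \(g_v(S)\), is the minimum cost of a schedule for the jobs that belong to \(v\), when the machines in \(S\) are free.

The second also accounts for the descendants of \(v\). A \emph{plan} for \(v\) chooses an option for every job that belongs to \(v\), and a set \(G_w\subseteq[m]\) for every slot \(w\) of \(v\). Let \(U_e\) be the union of the intervals of these jobs that use machine \(e\) and of the slots \(w\) with \(e\in G_w\). The \emph{local cost} of the plan is
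\[
A=\text{fees of the chosen options}+\sum_{e\notin S}c_e\min\{|v|,|U_e|\}.
\]
Define
\begin{equation}\label{eq:F}
F_v(S)=\min_{\text{plans}}\Big(A+\sum_{w}\sum_{z\subseteq w}F_z(S\cup G_w)\Big),
\end{equation}
where \(w\) ranges over the slots of \(v\) and \(z\) over its children. If no job belongs to \(v\) or to a descendant of \(v\), we set \(F_v(S)=0\). The input is finite, so the recursion ends. The function \(F_v\) depends only on jobs released in \(v\), and is therefore known when \(v\) ends.

\begin{observation}\label{obs:basic}
For every cell \(v\) and all \(S,G\subseteq[m]\),
\begin{equation}\label{eq:lipschitz}
0\le F_v(S)-F_v(S\cup G)\le|v|\,c(G).
\end{equation}
Moreover, a plan with local cost \(A\) whose sets \(G_w\) are disjoint from \(S\) satisfies
\begin{equation}\label{eq:local}
g_v(S)\le(1+\eps)A,\qquad \sum_w|w|\,c(G_w)\le A .
\end{equation}
\end{observation}

\begin{proof}
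The first inequality in \eqref{eq:lipschitz} follows by induction from \eqref{eq:F}. For the second, take an optimal plan for \(S\cup G\), add \(G\) to every \(G_w\), and use it as a plan for \(S\). The children receive the same sets as before, and the local cost grows by at most \(|v|\,c(G)\).

For \eqref{eq:local}, note that \(|U_e|\le(1+\eps)|v|\), so \(|U_e|\le(1+\eps)\min\{|v|,|U_e|\}\). Also, the slots \(w\) with \(e\in G_w\) are disjoint and lie in both \(v\) and \(U_e\).
\end{proof}

We can now give the algorithm, which we call \guess. It assumes that the input is visible. At any moment, it first handles the cells that end, and then the cells that begin, from larger to smaller.

\begin{algorithm}[H]
\caption{Code for \guess}
\begin{algorithmic}[1]
\State When a cell \(v\) begins:
\If{the slot of its parent that contains \(v\) has a player}
\State Draw \(H_v\) from this player's probabilities, with \(H_v=\emptyset\) for doing nothing
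\Else
\State \(H_v\leftarrow\emptyset\)
\EndIf
\State \(S_v\leftarrow\) the union of the sets \(H\) of \(v\) and of its ancestors
\State Give the jobs that belong to \(v\) options attaining \(g_v(S_v)\)
\If{\(g_v(S_v)>0\)}
\State Create a new player for each slot of \(v\), with \(\beta=\alpha\,g_v(S_v)/B\)
\EndIf
\State When a child \(z\) of a cell \(v\) ends:
\If{the slot of \(v\) that contains \(z\) has a player}
\State Report the rewards \eqref{eq:reward} to this player
\EndIf
\end{algorithmic}
\end{algorithm}

The players of \(v\) are those of Lemma~\ref{lem:learn}, with \(N=2^m\). Their actions are the nonempty sets \(G\subseteq[m]\setminus S_v\). Each plays one round for every child \(z\) in its slot, with
\begin{equation}\label{eq:reward}
\gamma_z(G)=\alpha\big(F_z(S_v)-F_z(S_v\cup G)\big)-(1+\eps)|z|\,c(G),\qquad \sigma(G)=\alpha|z|\,c(G).
\end{equation}
By \eqref{eq:lipschitz}, we have \(|\gamma_z(G)|\le\sigma(G)\). Only cells to which some job belongs create players, so the algorithm acts in finitely many cells.

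To analyze the algorithm, we define the \emph{charge} of a cell \(v\) recursively. It is \(g_v(S_v)\) plus, for every child \(z\), the amount \((1+\eps)|z|\,c(H_z)\) and the charge of \(z\). It is zero if no job belongs to \(v\) or its descendants. Let \(C_v(S)\) be the expected charge of \(v\) when the algorithm is run in \(v\) with \(S_v=S\).

\begin{lemma}\label{lem:main}
For every cell \(v\) and every \(S\subseteq[m]\), we have \(C_v(S)\le\alpha F_v(S)\).
\end{lemma}

\begin{proof}
We use induction along the recursion \eqref{eq:F}. Both sides are zero when no job belongs to \(v\) or its descendants. Otherwise, fix a plan attaining \(F_v(S)\), with local cost \(A\). We may assume that its sets \(G_w\) are disjoint from \(S\). Write
\[
g=g_v(S),\qquad A_w=|w|\,c(G_w),\qquad D_w=\sum_{z\subseteq w}\big(F_z(S)-F_z(S\cup G_w)\big),\qquad D=\sum_wD_w .
\]
Observation~\ref{obs:basic} and the definition of \(F_v\) give
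\begin{equation}\label{eq:decompose}
0\le D\le\sum_wA_w\le A,\qquad \sum_zF_z(S)=F_v(S)-(A-D).
\end{equation}

\begin{description}
\item[Case 1:] \(g=0\). Every child receives the set \(S\). By induction and \eqref{eq:decompose},
\[
C_v(S)\le\alpha\sum_zF_z(S)\le\alpha F_v(S).
\]

\item[Case 2:] \(g>0\). Once \(S\) is fixed, the rewards and probabilities of the players of \(v\) are determined by the input. Let \(\Gamma_w\) be the total expected reward of the player of slot \(w\). By induction and \eqref{eq:reward},
\begin{align}
C_v(S)&\le g+\sum_z\mathbb E\big[(1+\eps)|z|\,c(H_z)+\alpha F_z(S\cup H_z)\big]\notag\\
&=g+\alpha\sum_zF_z(S)-\sum_w\Gamma_w .\label{eq:charge}
\end{align}
The players only need to recover \(g\), which may be much smaller than \(A\). We therefore compare them with a player who chooses \(G_w\) with probability
\[
u=\frac{g}{(1+\eps)A}.
\]
By \eqref{eq:local}, \(u\in(0,1]\). If \(G_w\ne\emptyset\), then \(\sigma(G_w)=\alpha A_w/b\), and so \(u\sigma(G_w)\le\alpha g/b=M\beta\). The logarithm in Lemma~\ref{lem:learn} is thus at most \(m+\ln M\), which is at most \(\eta^2b\) by \eqref{eq:parameters}. The rewards of \(G_w\) sum to \(\alpha D_w-(1+\eps)A_w\). Hence
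\[
\Gamma_w\ge u\big(\alpha D_w-(1+\eps+2\alpha\eta)A_w\big)-\beta/\eta .
\]
This also holds when \(G_w=\emptyset\), by the first claim of Lemma~\ref{lem:learn}. Since \(b\ge\eta^{-2}\), we have \(M\beta/\eta=\alpha g/(b\eta)\le\alpha\eta g\). Summing over the slots and using \eqref{eq:decompose} and \eqref{eq:charge},
\[
C_v(S)-\alpha F_v(S)\le(1+\alpha\eta)g-\alpha(A-D)-u\alpha D+u(1+\eps+2\alpha\eta)A .
\]
Now \((A-D)+uD\ge uA\) and \(g=(1+\eps)uA\). The right-hand side is therefore at most
\[
uA\big((1+\alpha\eta)(1+\eps)-\alpha+1+\eps+2\alpha\eta\big)\le uA\big(2(1+\eps)-\alpha(1-4\eta)\big).
\]
Finally, \(\alpha(1-4\eta)=(2+6\eps)(1-\eps/2)\ge2(1+\eps)\), so this is at most zero.\qedhere
\end{description}
\end{proof}

It remains to compare \(F\) with the true optimum. Fix an optimal schedule. We call one of its busy periods \(P\), of level \(i\), \emph{good} if it lies in a single cell of level \(i\) and \(|P|\ge L_i/(\eps M)\). Otherwise it is \emph{bad}. The cost of a busy period \(P\) of machine \(e\) is \(c_e|P|\).

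\begin{lemma}\label{lem:opt}
On a visible input, the expected cost of \guess{} is at most
\[
\alpha\big(\Opt_{\mathrm{fees}}+(1+2\eps)\Opt_{\mathrm{good}}+8\,\Opt_{\mathrm{bad}}\big),
\]
where the three terms are the costs of the fees, the good busy periods and the bad busy periods of the optimal schedule.
\end{lemma}

\begin{proof}
Choose \(i^*\) at least as large as the levels of all jobs and of all busy periods of the optimal schedule. Let \(V\) be the set of cells of level \(i^*\). Then \(S_v=\emptyset\) for all \(v\in V\).

The cost of the algorithm is at most the total charge of \(V\). Indeed, consider a job that belongs to a cell \(v\). Its fee and its machines outside \(S_v\) are paid for by \(g_v(S_v)\). A machine in \(S_v\) lies in \(H_z\), where \(z\) is \(v\) or an ancestor of \(v\). The term \((1+\eps)|z|\,c(H_z)\) pays for this machine throughout \(z\) and for \(\eps|z|\) time afterwards, which covers the job. By Lemma~\ref{lem:main}, the expected cost is at most \(\alpha\sum_{v\in V}F_v(\emptyset)\).

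We bound this sum by giving a plan for every cell of level at most \(i^*\). Each job gets its option from the optimal schedule. Let \(P\) be a busy period of machine \(e\), of level \(i\). Put \(i'=i\) if \(P\) is good and \(i'=i-1\) if it is bad. In the cells of level \(i'\), \emph{mark} every slot \(w\) that meets \(P\) by adding \(e\) to \(G_w\). By \eqref{eq:F}, the sum is at most the total local cost of these plans, where the free set of a cell is the union of the sets \(G_w\) over the slots of its ancestors that contain it.

The fees contribute \(\Opt_{\mathrm{fees}}\). Each set \(U_e\) is a union of job intervals and marked slots that come from busy periods of \(e\), so we can bound the contribution of each period \(P\) separately. The jobs that use \(e\) during \(P\) have level at most \(i\). If such a job has level below \(i'\), its cell lies in a marked slot, and \(e\) is free there. Only levels \(i\) and \(i'\) remain.

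If \(P\) is good, it contributes to one cell, and its jobs lie within its marked slots. These have total length at most \(|P|+2L_i/M\le(1+2\eps)|P|\).

Suppose that \(P\) is bad. At a given level, a point of time lies in \(U_e\) for at most two cells: the cell containing it and the previous one. The points of \(P\) thus contribute at most \(4|P|\) over the two levels. Outside \(P\), its marked slots have length at most \(2L_{i-1}/M\le2|P|/(\eps M)\le4|P|\). The total is at most \(8|P|\).
\end{proof}

\subsection{Obtaining a Grid from Advance-Notice}

If \(t\ge B/\eps\), every input with \(t\)-advance-notice is visible on every grid. This is because a job of level \(i\) is announced at least \(t\eps L_{i-1}\ge L_i\) before its release. With less notice, we split the input into classes and use a different grid for each.

\begin{theorem}\label{thm:tradeoff}
For all \(m\ge2\) and \(t\ge1/m\), there is a randomized algorithm that is \(O\big(1+\frac{\log m}{\log(1+t)}\big)\)-competitive on inputs with \(t\)-advance-notice.
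\end{theorem}

\begin{proof}
Let \(\tau=\max\{2,t\}\) and \(q=\lceil2\tau/t\rceil\ge2\). Take \(\eps=1/2\) and \(M=1\), and let \(b=B\) be the least integer such that \(B\ge256m\) and \(q\) divides \(B-1\). Then \eqref{eq:parameters} holds, \(\alpha=5\), and \(B=O(m)\). We use the
\[
K=q\lceil\log_\tau B\rceil=O\left(1+\frac{\log m}{\log(1+t)}\right)
\]
grids with scales \(\theta=\tau^k\), for \(0\le k<\lceil\log_\tau B\rceil\), and shifts \(s\in\{0,1/q,\dots,(q-1)/q\}\).

When a job of length \(p\) is announced, we assign it to a grid as follows. Among the cell lengths of all the grids, let \(L\) be the smallest with \(L\ge2p\). Consecutive cell lengths differ by a factor of at most \(\tau\), so \(L<2\tau p\). Choose a scale at which \(L\) is a cell length. At this scale, the job belongs to a cell of length \(L\). Choose the shift for which its release time lies in the first \(1/q\) of this cell. Its notice is at least
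\[
tp>\frac{tL}{2\tau}\ge\frac Lq ,
\]
so it is announced before the cell begins.

The class of jobs assigned to each grid is therefore visible on that grid. We run \guess{} separately on each class. Deleting jobs does not increase the optimum, so by Lemma~\ref{lem:opt} each class has expected cost at most \(8\alpha\,\Opt=40\,\Opt\). The combined schedule costs at most the sum of the costs of the classes, which is at most \(40K\cdot\Opt\) in expectation.
\end{proof}

In particular, constant notice gives the ratio \(O(\log m)\), and notice \(m^\delta\) gives \(O(1/\delta)\) for \(\delta\in(0,1]\). With more notice, we can choose one grid at random so that almost every busy period is good.

\begin{theorem}\label{thm:two}
For all \(m\ge2\) and \(\eps\in(0,1]\), there are a value \(t=(m/\eps)^{O(1/\eps)}\) and a randomized algorithm that is \((2+\eps)\)-competitive on inputs with \(t\)-advance-notice.
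\end{theorem}

\begin{proof}
Take \(b=\lceil Cm/\eps^4\rceil\) and \(M=\lceil(b/\eps^2)^{1/\eps}\rceil\). Since \(\ln M=O(\eps^{-1}\ln(Cm/\eps))\), condition \eqref{eq:parameters} holds when \(C\) is a large enough absolute constant. Let \(t=B/\eps=(m/\eps)^{O(1/\eps)}\), so that the input is visible on every grid. Choose \(\theta=B^\xi\) with \(\xi\) uniform in \([0,1)\). Independently, choose \(s\) uniformly among the \(B-1\) possible shifts. Run \guess{} on this grid.

Fix a busy period \(P\) of an optimal schedule, and let \(i\) be its level. The number \(\log_B(|P|/(\eps L_{i-1}))\) is uniform in \((0,1]\). Hence
\[
\Pr\left[|P|<\frac{L_i}{\eps M}\right]\le\log_B\frac b{\eps^2}\le\eps .
\]
Now condition on \(\theta\). The endpoints of the cells of level \(i\), taken over all shifts, are equally spaced at distance \(L_i/(B-1)\), and each comes from exactly one shift. Since \(|P|\le\eps L_i\), the probability that \(P\) contains an endpoint of our grid at this level is at most \(\eps+1/(B-1)\le2\eps\).

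Thus \(P\) is bad with probability at most \(3\eps\). By Lemma~\ref{lem:opt}, the ratio is at most \((2+6\eps)(1+26\eps)=2+O(\eps)\). Dividing \(\eps\) by a constant completes the proof.
\end{proof}

\subsection{Servers with Bounded Capacity}

So far, any number of jobs could share a machine. In the \emph{capacitated} problem, each \(e\in[m]\) is instead a type of server. There is an unlimited supply of servers of each type, and a server of type \(e\) costs \(c_e\) per unit of its busy time. A job has a size in \((0,1]\) on each type that can run it, and it stays on one server for its whole interval. The sizes of the jobs running on a server must sum to at most \(1\) at all times.

\begin{corollary}\label{cor:capacity}
For all \(m\ge2\) and \(t\ge1/m\), the capacitated problem has a randomized algorithm that is \(O\big(1+\frac{\log m}{\log(1+t)}\big)\)-competitive on inputs with \(t\)-advance-notice.
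\end{corollary}

\begin{proof}
Form an input for our original problem, with one machine per type. If a job of length \(p\) has size \(x\) on type \(e\), give it the option \(\{e\}\) with fee \(c_exp\). For any capacitated schedule, the resulting fees and the resulting machine costs are each at most the cost of that schedule. The new optimum is therefore at most twice the capacitated optimum.

Choose the types with the algorithm of Theorem~\ref{thm:tradeoff}, and give each class its own servers. When a cell begins, take its jobs from longest to shortest. Place each on the first server of its type on which it fits throughout its interval. In the proof of Theorem~\ref{thm:tradeoff}, every job lies inside its cell, because \(L/q+L/2\le L\). So if a job of the same class was placed before \(J\) and overlaps \(J\), it belongs to the same cell or to an ancestor, and it is at least as long as \(J\).

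We can now apply the longest-first argument of \cite{Flammini,RenTang}. Fix a class and a type \(e\). Let \(\ell_k(y)\) be the load of server \(k\) at time \(y\), and let \(\hat\ell_k(y)\) be its load when every job interval is tripled about its center. Suppose that server \(k+1\) runs a job \(J\) at time \(y\). The jobs that prevented \(J\) from fitting on server \(k\) overlap \(J\) and are at least as long, so their tripled intervals contain \(y\). Hence \(\hat\ell_k(y)+\ell_{k+1}(y)>1\).

Integrating over \(y\) and summing over \(k\), all servers after the first cost at most four times the fees of these jobs. The first server costs no more than machine \(e\) does in the schedule of this class. Each class thus costs at most four times what it did in Theorem~\ref{thm:tradeoff}, and the ratio is at most \(320K\).
\end{proof}

\begin{remark}
With one type of server, this is clairvoyant dynamic bin packing. By adding unused types, we get a constant ratio for every fixed \(t>0\), however much the job lengths vary.
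\end{remark}

\section{The Limitations of Advance-Notice for Busy Time}

All the lower bounds in this section hold for restricted assignment with \(c_e=1\) for every machine.

\subsection{Negative Results for Randomized Algorithms}

We first fix a pattern of intervals. Given \(t>0\) and an integer \(n\ge1\), let
\[
h=\max\left\{1,\left\lfloor\frac1{3t}\right\rfloor\right\},\qquad \lambda=2(\lfloor t\rfloor+1).
\]
Then \(\lambda>2th\), and if \(h\ge2\) then \(2th<1\). For each \(i=0,\dots,n-1\), divide \([t,t+1)\) into \emph{blocks} of length \(\lambda^{-i}\). A block \([y,y+L)\) holds the \(h\) intervals
\[
\left[y+\frac{kL}{2h},\ y+L\right),\qquad k=0,\dots,h-1 .
\]
Each is announced \(tL\) before its release, so it has \(t\)-advance-notice. The \emph{core} of the block, and of each of its intervals, is the second half of the block. The lengths of the cores of all the intervals sum to \(nh/2\).

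\begin{observation}\label{obs:chain}
If the cores of two distinct intervals intersect, then one of them is announced strictly after the other is released. If their blocks differ, the later one is in the smaller block.
\end{observation}

\begin{proof}
If they are in the same block, then \(h\ge2\), and their releases are at least \(L/(2h)>tL\) apart. Otherwise, let \([y,y+L)\) be the larger block. Since \(\lambda\) is even, the smaller block lies in its core. The intervals of the smaller block are then announced no earlier than
\[
y+\frac L2-\frac{tL}\lambda>y+\frac L2-\frac L{2h},
\]
and the right-hand side is the last release time in the larger block.
\end{proof}

\begin{theorem}\label{thm:lower}
For all \(m\ge2\) and \(t\ge m^{-1/5}\), every randomized algorithm has competitive ratio \(\Omega\big(1+\frac{\log m}{\log(1+t)}\big)\) on inputs with \(t\)-advance-notice.
\end{theorem}

\begin{proof}
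Let \(n\) be the largest integer with \(\lambda^{2n}\le m^{1/10}/2\). Suppose first that \(n<1\). If \(t\ge1\), then \(\log m=O(\log(1+t))\). If \(t<1\), then \(m\) and \(1/t\) are bounded by a constant. In both cases the claimed bound is a constant, and there is nothing to prove. So assume that \(n\ge1\), in which case \(n=\Omega(\log m/\log\lambda)\).

Let \(q\) be the largest power of two with \(q\le\sqrt m\). We use \(q^2\) of the machines, identified with the points of \(\mathbb F_q^2\). Number the intervals of the pattern \(1,\dots,T\) in order of announcement, breaking ties arbitrarily. Since \(T\le h\lambda^n\) and \(h\le m^{1/5}\),
\begin{equation}\label{eq:design}
nhT\le h^2\lambda^{2n}\le\sqrt m/2\le q .
\end{equation}

Choose a uniformly random polynomial \(f\) over \(\mathbb F_q\) of degree less than \(T\). Let \(\mathcal F_j\) be the set of polynomials of degree less than \(T\) whose first \(j\) coefficients agree with those of \(f\). We identify a polynomial with its graph, which is a set of \(q\) machines. On interval \(j\), we create one job for every set \(Y\) of machines that meets all the graphs in \(\mathcal F_j\). This job may run on any one machine of \(Y\). The graph of \(f\) meets every such set, so \(\Opt\le q\).

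Fix a deterministic algorithm. The set of machines that it uses for the jobs of interval \(j\) contains a graph from \(\mathcal F_j\). Otherwise, the complement of this set would be one of the sets \(Y\), and the corresponding job would have no machine. Let \(f_j\) be the first such graph in some fixed order. It is determined when interval \(j\) is released.

Suppose that interval \(j'\) is announced after interval \(j\) is released. Then \(f_j\) is independent of coefficient number \(j'\) of \(f\), while \(f_{j'}\) agrees with \(f\) in this coefficient. Hence \(\Pr[f_j=f_{j'}]\le1/q\). Distinct polynomials agree on at most \(T-1\) points, so the expected size of \(f_j\cap f_{j'}\) is at most \(T\).

Consider a time that lies in the cores of \(k\le nh\) intervals. By Observation~\ref{obs:chain}, inclusion--exclusion and \eqref{eq:design}, the expected number of busy machines at this time is at least
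\[
kq-\binom k2T\ge\frac{kq}2 .
\]
Integrating over time gives \(\mathbb E[\Alg]\ge nhq/4\). The same holds for a randomized algorithm, by averaging over its random choices. So for some fixed \(f\), its ratio is at least \(nh/4\).

If \(t<1\), then \(\lambda=2\) and \(h\ge1/(6t)\). If \(t\ge1\), then \(h=1\) and \(\lambda\le(1+t)^2\). In both cases, \(nh=\Omega(\log m/\log(1+t))\).
\end{proof}

Applying the theorem with \(t=m^{-1/5}\) gives the following.

\begin{corollary}
For \(0\le t\le m^{-1/5}\), and in particular without notice, every randomized algorithm has competitive ratio \(\Omega(m^{1/5})\).
\end{corollary}

The constant in Theorem~\ref{thm:two} cannot be improved either. As in the throughput bound of \cite{Mottu}, we announce many short jobs just after a long job has started.

\begin{theorem}\label{thm:twolower}
For all \(m\ge2\) and \(t\ge0\), every randomized algorithm has competitive ratio at least \(2-1/m\) on inputs with \(t\)-advance-notice.
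\end{theorem}

\begin{proof}
At time \(0\), announce a job with interval \([t,t+1)\) that may use any machine. Fix \(\delta\in(0,1)\) and choose a machine \(e\) uniformly at random. At time \(t+\delta/2\), announce jobs that may only use \(e\), and whose intervals partition \([t+\delta,t+1)\) into pieces of length at most \(\delta/(2t+2)\). This input has \(t\)-advance-notice, and \(\Opt=1\). With probability \(1-1/m\), the algorithm has started the first job on a machine other than \(e\). Its expected cost is thus at least \(1+(1-1/m)(1-\delta)\). Let \(\delta\) tend to zero.
\end{proof}

\subsection{Without Randomization}

A deterministic algorithm cannot keep its guesses from the adversary, and notice does not make up for this.

\begin{theorem}\label{thm:det}
For all \(m\ge2\) and \(t\ge0\), every deterministic algorithm has competitive ratio at least \(m/8\) on inputs with \(t\)-advance-notice.
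\end{theorem}

\begin{proof}
We may assume that \(t\ge1\), so that \(h=1\). Use the pattern with \(n=\lfloor m/2\rfloor+1\), and put one job on each interval. When the job of a block \(Z\) is announced, the jobs of all blocks whose cores contain \(Z\) have already started, by Observation~\ref{obs:chain}. Let \(E_Z\) be the set of machines that the algorithm gave them. It has at most \(n-1\le m/2\) elements. The new job may run on any machine outside \(E_Z\). Jobs with intersecting cores then run on different machines, so \(\Alg\ge n/2\ge m/4\).

Now fix the resulting input. Order the machines uniformly at random, and run every job on the first machine that it may use. Consider a time \(y\in[t,t+1)\), and let \(Z\) be the smallest block containing it. Every block \(Z'\) containing \(y\) has \(E_{Z'}\subseteq E_Z\). So all the machines that are busy at time \(y\) come no later in the order than the first machine outside \(E_Z\). The expected position of this machine is at most \((m+1)/(m/2+1)\le2\). Integrating over \(y\) gives \(\Opt\le2\).
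\end{proof}

\section{Conclusion, Open Problems and Extensions}

For busy time on \(m\) machines with fixed intervals, we determined the randomized competitive ratio up to a constant factor for all \(t\ge m^{-1/5}\). This answers the question in our title. A constant amount of notice gives a logarithmic ratio, a fixed power of \(m\) is necessary and sufficient for a constant ratio, and with enough notice the ratio comes arbitrarily close to \(2\).

Our lower bound uses arbitrary eligibility sets. Problems with more structure, such as undirected Steiner tree or metric facility location, may need much less notice. It would also be interesting to know whether they have polynomial time algorithms with similar guarantees. For the general problem, we do not know whether notice polynomial in \(m\) and \(1/\eps\) is enough for the ratio \(2+\eps\).

Finally, we have only allowed slack that is bounded relative to the processing time. With unbounded slack, the scheduler must also decide which jobs to run together, as in network design with deadlines \cite{AT}. We leave the value of advance-notice in that setting open.

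\end{document}
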